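\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SLS}{\texttt{SGD-SLS}}
\newcommand{\AR}{\texttt{Acc-Replay}}

\title{Accelerated Replay Is a Provably Optimal Stochastic Method\\ for Separable Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

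\begin{document}
\maketitle

\begin{abstract}
For logistic regression on $n$ linearly separable examples with margin $\gamma$, stochastic gradient descent with an Armijo line-search (\SLS) reaches loss $\epsilon$ after $\tilde O(\min\{n,1/\epsilon\}/\gamma^2)$ samples. We ask how many samples the best stochastic method needs. Oracle lower bounds do not answer this question, because one gradient reveals a whole example. We instead restrict the memory. For $n$ larger than a fixed polynomial in $1/\gamma$, we prove that the answer is, up to logarithmic factors,
\[
\min\Big\{\frac{1}{\gamma^{2}\epsilon},\ \frac1\gamma\sqrt{\frac{n}{\epsilon}},\ \frac{n}{\gamma^{2/3}}\Big\}.
\]
The lower bound holds for every algorithm that samples the training set uniformly with replacement and keeps at most $c\gamma^4n$ bits. With $c\gamma^5\sqrt n$ bits, it also allows full passes and random reshuffling. In particular, the $\sqrt{n\kappa}$ cost of accelerated variance reduction is necessary for regularized logistic regression itself, with no oracle or span assumption. Our main tool is an optimal bound on the number of epochs needed for pointer chasing when every epoch uses fresh randomness. The upper bound is attained by an accelerated method that uses only uniform samples and replays a small buffer of hard examples. We also confirm a conjectured lower bound for \SLS, which is therefore slower than optimal by a factor of up to $\gamma^{-4/3}$.
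\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic gradient methods revisit a fixed training set in random order and keep little of it in memory. Logistic regression on separable data is the basic test case for these methods under interpolation. \citet{vaswani2025} showed that its non-uniform smoothness lets SGD with a stochastic Armijo line-search (\SLS) reach loss $\epsilon$ in $\tilde O(\min\{n,1/\epsilon\}/\gamma^2)$ iterations, and \citet{kale2026} obtained $\tilde O(n/\gamma^2)$ without a line-search. \citet{vaswani2025} conjectured a matching lower bound. They also showed that the factor $n$ disappears if only examples with a large loss are sampled, and asked whether this can be implemented efficiently. Both questions are cases of a more basic one: \emph{how many examples must a stochastic method read in order to fit the training set?}

The known finite-sum lower bounds do not settle this. They either restrict the form of the update \citep{arjevani2016,lan2018}, or use components that stay partly hidden after many gradient queries \citep{woodworth2016,carmon2021}. In logistic regression, a single gradient reveals its example, so $n$ queries reveal the problem. A method that needs many epochs does so because it does not retain what it reads. We therefore bound the memory, allow arbitrary computation, and show that the optimal cost is
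\begin{equation}\label{eq:rate}
\cT(n,\gamma,\epsilon):=\min\Big\{\frac{1}{\gamma^{2}\epsilon},\ \frac1\gamma\sqrt{\frac{n}{\epsilon}},\ \frac{n}{\gamma^{2/3}}\Big\}
\end{equation}
up to logarithmic factors. Our contributions are as follows.

\textbf{Contribution 1.} In Sec.~\ref{sec:sls}, we prove that \SLS{} needs $\Omega(\min\{n,1/\epsilon\}/\gamma^2)$ iterations. This confirms the conjecture of \citet{vaswani2025} up to logarithmic factors.

\textbf{Contribution 2.} In Sec.~\ref{sec:pointer}, we prove that a small-memory algorithm needs $\Omega(K)$ epochs to follow a chain of $K$ pointers, even when it can sample with replacement and reshuffle the data in every epoch (Thm.~\ref{thm:pointer}). This is our main technical result.

For passes in a fixed order, such bounds follow from communication complexity \citep{nisan1993}. There are extensions to a random order that is the same in every pass \citep{chakrabarti2008}. These arguments divide the stream among players and rely on each item being private to one of them. With fresh randomness, an item reaches a new player in each epoch. \citet{raz2020} and \citet{dinur2024} prove time-space lower bounds for sampling with replacement, for functions such as parity and majority that are sensitive to many inputs. Their results do not give a bound that grows with the length of a chain.

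\textbf{Contribution 3.} In Sec.~\ref{sec:lower}, we prove an $\Omega(\cT)$ lower bound for logistic regression (Thm.~\ref{thm:lower}). For sampling with replacement, it tolerates memory linear in $n$. It rules out a small-memory implementation of large-loss sampling with cost $\tilde O(n+\mathrm{poly}(1/\gamma))$. It also shows that accelerated variance reduction \citep{allenzhu2017} is optimal for regularized logistic regression over a polynomial range of condition numbers (Cor.~\ref{cor:reg}).

Earlier memory lower bounds for related problems concern a single pass \citep{dagan2019}, fresh samples from a population \citep{sharan2019}, or at most logarithmically many ordered passes \citep{assadi2019}. The exponent $2/3$ is known from oracle models: ball oracles \citep{carmon2020}, maxima of nonlinear functions \citep{carmon2021}, and matrix-vector products \citep{karmarkar2026,kornowski2024}. None of these bounds covers a method that reads whole examples in a fresh random order.

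\textbf{Contribution 4.} In Sec.~\ref{sec:upper}, we attain $\tilde O(\cT)$ using only uniform samples and a buffer of $\tilde O(\gamma^{-8/3})$ examples (Thm.~\ref{thm:upper}). The first term of \eqref{eq:rate} is the classical rate of SGD. The second was attained by \citet{allenzhu2017} using exact full gradients, and the third by \citet{carmon2021} using full passes and data-dependent sampling. Our result shows that neither is needed.

\section{Problem Formulation}\label{sec:problem}
We absorb each label into its feature vector, call the result $a_i\in\R^d$, and minimize
\[
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\ell(\ip{a_i}{\theta}),\qquad \ell(z)=\ln(1+e^{-z}).
\]
\begin{assumption}\label{assn:margin}
There is a unit vector $u^*$ such that $\ip{a_i}{u^*}\ge\gamma$ and $\norm{a_i}\le1$ for all $i\in[n]$.
\end{assumption}

An algorithm knows $n,d,\gamma,\epsilon$. It receives pairs $(i,a_i)$, one at a time, through three kinds of request:
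\begin{itemize}
\item a \emph{sample} delivers one independent, uniformly random example and costs $1$;
\item an \emph{ordered pass} delivers examples $1,\dots,n$ and costs $n$;
\item a \emph{reshuffled pass} delivers all examples in a fresh uniformly random order and costs $n$.
\end{itemize}
\begin{assumption}\label{assn:memory}
Between deliveries, the algorithm keeps a state of $S\ge1$ bits. It also has a free read-only random string. The new state is an arbitrary function of the old state, the delivered pair and the string. The next request, the decision to stop and the output are arbitrary functions of the state and the string. The total cost is always at most $T$.
\end{assumption}
We say that the algorithm \emph{succeeds} if, on every dataset satisfying Assn.~\ref{assn:margin}, its output has $f(\theta)\le\epsilon$ with probability at least $2/3$. The norm of the output is not restricted. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\ln(2n/(\gamma\epsilon))$.

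When run in finite precision, GD and SGD with any line-search, Adam, SVRG, Katyusha and Newton's method all satisfy Assn.~\ref{assn:memory} with $O(d^2)$ words of memory. The model also includes rejection sampling and replay buffers. It does not include data-dependent lookups by index, or a permutation that is drawn once and then reused. Methods with one table entry per example, such as SAGA, exceed the memory allowed by our lower bound.

\section{SGD with Stochastic Line-search}\label{sec:sls}
\SLS{} samples $i$ and sets $\theta_{t+1}=\theta_t-\eta_t\nabla f_i(\theta_t)$, where $\eta_t\in[0,\eta_{\max}]$ satisfies the Armijo condition
\begin{equation}\label{eq:armijo}
f_i(\theta_{t+1})\le f_i(\theta_t)-\tfrac23\,\eta_t\norm{\nabla f_i(\theta_t)}^2 .
\end{equation}
Let $\tau_\epsilon$ be the first $t$ with $f(\theta_t)\le\epsilon$. For $\theta_0=0$ and $\eta_{\max}=1/\epsilon$, \citet[Thms.~4 and~5]{vaswani2025} prove that $\E[\tau_\epsilon]=\tilde O(\min\{n,1/\epsilon\}/\gamma^2)$. In App.~\ref{app:sls}, we show that this is tight.

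\begin{proposition}\label{prop:sls}
For $n\ge4$, $\gamma\le1/4$ and $\epsilon\le1/16$, there is a dataset in $\R^3$ satisfying Assn.~\ref{assn:margin} on which \SLS{} with $\theta_0=0$ and any $\eta_{\max}$ has $\E[\tau_\epsilon]\ge \min\{n,1/\epsilon\}/(280\gamma^2)$.
\end{proposition}

The dataset has two rare and nearly opposite examples, between which \SLS{} zig-zags. A method that stores these two examples solves it easily. To obtain a bound for all methods, we need rare examples that can only be recognized one after another. We study this structure next.

\section{Pointer Chasing with Sampling and Reshuffling}\label{sec:pointer}
Consider a table with $K$ layers of $N$ entries each, where $N$ is even. Entry $(k,i)$ holds a value $X_k(i)\in[N]$. The values and a starting pointer $\pi_0\in[N]$ are independent and uniform, and
\[
\pi_k:=X_k(\pi_{k-1}),\qquad k=1,\dots,K.
\]
The entries are items of a dataset of size $n\ge KN$. Each layer occupies consecutive indices, and the odd layers precede the even layers. The remaining items are \emph{dummies}, whose contents are fixed functions of $\pi_0$. An algorithm reads the items as in Assn.~\ref{assn:memory} and guesses the parity of $\pi_K$.

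\begin{theorem}\label{thm:pointer}
There is an absolute integer constant $C_0$ such that the following holds for $K\ge C_0$ and $T\le nK/320$. The guess is correct with probability at most $0.55$ if either
\begin{enumerate}
\item[(a)] the algorithm only requests samples and $N\ge C_0K^5S$, or
\item[(b)] the algorithm makes arbitrary requests and $N\ge C_0K^{12}S^2$.
\end{enumerate}
\end{theorem}
Waiting for each entry of the path in turn takes $nK$ samples in expectation and $O(\log n)$ bits. Hence the bound on $T$ is optimal up to a constant.

\begin{proof}[Proof sketch]
Consider (a). Suppose that, up to some time, nothing the algorithm has seen depends on $\pi_{k-1}$. The next entry on the path is then a uniformly random entry of layer $k$. A small memory cannot notice if all past occurrences of a random entry are deleted, an idea that goes back to \citet{raz2020} and \citet{dinur2024}. After this deletion, nothing the algorithm sees depends on $\pi_k$ until the entry occurs again, which takes about $n$ samples. We repeat this for every layer.

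In (b), deletion fails, since a pass can count the entries or compute a checksum. Instead, we hide the path entry in a random set $G$ and move the past occurrences of $G$ into short time windows. The algorithm cannot notice this if $|G|\ll N/S$. The past now depends on the values in $G$ only through the states at the ends of these windows. If $|G|\gg S$, we can therefore \emph{rewrite} these values during the run, giving the path entry a fresh value while preserving all those states. Different layers use disjoint windows, so the rewrites do not interfere and the $K$ errors add up. The full proof is in App.~\ref{app:pointer}.
\end{proof}

\section{Lower Bound for Logistic Regression}\label{sec:lower}
We now state our main result, which is proved in App.~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $\gamma\le c$, $\epsilon\le1/16$ and $d\ge C\gamma^{-2}\ln n$. An algorithm that satisfies Assn.~\ref{assn:memory} and succeeds has $T\ge c\,\cT(n,\gamma,\epsilon)$ if either
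\begin{enumerate}
\item[(a)] it only requests samples and $S\le c\,\gamma^4n$, or
\item[(b)] it makes arbitrary requests and $S\le c\,\gamma^5\sqrt n$.
\end{enumerate}
This remains true if all coordinates of the examples are fractions with denominator at most $n$.
\end{theorem}
\begin{proof}[Proof sketch]
We give each table entry a coordinate. Its example asks that the coordinate it points to be almost as large as its own. This is a chain of differences as in \citet{nesterov2018}, hidden among many decoys. The decoys are fit by leaving their coordinates at zero, so they do not reduce the margin. With $m$ independent tables, $\gamma^{-2}\approx mK^3$. A wrong parity forces a total loss of order $K$ along the corresponding path, so we need $mK\gtrsim n\epsilon$. The largest $K$ allowed by these relations and $m\ge1$ is about $\min\{\gamma^{-2/3},(\gamma^2n\epsilon)^{-1/2}\}$, and Thm.~\ref{thm:pointer} gives $T\gtrsim nK$.
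\end{proof}

To interpret the theorem, view $n\epsilon$ as the number of examples that may remain poorly fit. If $n\epsilon\ge\gamma^{-2}$, the first term of \eqref{eq:rate} is the smallest and \SLS{} is optimal up to logarithmic factors. If $\gamma^{-2/3}\le n\epsilon\le\gamma^{-2}$, the number of epochs grows as $(\gamma^2n\epsilon)^{-1/2}$. For smaller $\epsilon$, it saturates at $\gamma^{-2/3}$, whereas \SLS{} needs $\gamma^{-2}$ epochs. The linear dependence on $n$ in (a) cannot be improved beyond logarithmic factors, since a method that stores the data needs only $O(n\ln n)$ samples.

The middle regime has the following consequence for strongly convex problems.

\begin{corollary}\label{cor:reg}
There is an absolute constant $c'>0$ such that the following holds for $0<\lambda\le c'/(n\ln^2(4n))$ and $S\le c'(n\lambda)^4\sqrt n$. Suppose that an algorithm satisfies Assn.~\ref{assn:memory} and, whenever all $\norm{a_i}\le1$, minimizes $f+\frac\lambda2\norm{\cdot}^2$ to accuracy $1/n$ with probability at least $2/3$. Then $T=\Omega(\sqrt{n/\lambda}/\ln n)$, already in dimension $O((n\lambda)^{-3/2}\ln n)$.
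\end{corollary}
The condition number is $\kappa=O(1/\lambda)$, and Katyusha \citep{allenzhu2017} has cost $\tilde O(n+\sqrt{n\kappa})$ while storing $O(1)$ vectors. The corollary thus gives the $\sqrt{n\kappa}$ term of \citet{woodworth2016} for a problem whose components are fully visible to the algorithm. In the next section, we show that Thm.~\ref{thm:lower} is tight.

\section{Accelerated Replay}\label{sec:upper}
Let $\zeta:=1+\ln(2/\epsilon)$. We use the random string to give each example an independent \emph{target margin} $\xi_i\in\{\zeta,\zeta+1,\dots\}$ with $\Pr[\xi_i\ge\zeta+j]=2^{-j}$. Define
\[
h_i(\theta):=\tfrac12\big(\xi_i-\ip{a_i}{\theta}\big)_+^2,\qquad h_\cB:=\sum_{i\in\cB}h_i,\qquad h:=h_{[n]}.
\]
Given a center $\phi$, a step-size $\eta$ and a buffer $\cB\subseteq[n]$, let
\begin{equation}\label{eq:V}
V(\cB):=\min_\theta\Big\{\eta\,h_\cB(\theta)+\tfrac12\norm{\theta-\phi}^2\Big\},
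\end{equation}
and let $\theta_\cB$ be the minimizer. Both can be computed from the examples in $\cB$.

\begin{algorithm}[H]
\caption{Accelerated replay (\AR)}\label{alg:ar}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\alpha\in(0,1/2]$, number of iterations $J$, sweep length $L$
\STATE $\cB\gets\emptyset$, \quad $\theta_0\gets\textsc{Prox}(0,1)$, \quad $\theta_{-1}\gets\theta_0$
\FOR{$k=1,\dots,J$}
\STATE $\phi_k\gets\theta_{k-1}+(1-\alpha)(\theta_{k-1}-\theta_{k-2})$, \quad $\eta_k\gets\alpha^2(1-\alpha)^{-k}$
\STATE $\theta_k\gets\textsc{Prox}(\phi_k,\eta_k)$
\ENDFOR
\STATE \textbf{return} $\theta_J$
\STATE \textbf{Subroutine} $\textsc{Prox}(\phi,\eta)$, which keeps $\cB$ between calls:
\REPEAT
\STATE (\emph{sweep}) $L$ times: sample $i$, and if $\ip{a_i}{\theta_\cB}\le\xi_i+1$, add $i$ to $\cB$ and update $\theta_\cB$
\UNTIL{the sweep increased $V(\cB)$ by at most $1/2$}
\STATE \textbf{return} $\theta_\cB$
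\end{algorithmic}
\end{algorithm}

The outer loop is the accelerated proximal point method \citep{guler1992}. We use the movement term in its potential as in \citet{monteiro2013} and \citet{carmon2020}. The subroutine is a fully corrective form of dual coordinate ascent \citep{shalev2013}, and collects violated constraints in the spirit of \citet{clarkson1995}.

\begin{theorem}\label{thm:upper}
For all $n,d$ and $\gamma,\epsilon\in(0,1)$, there is an algorithm that only requests samples and succeeds with $T=\tilde O(\cT(n,\gamma,\epsilon))$. Its state consists of a clock and a list of $\tilde O(\gamma^{-8/3})$ examples with their indices and insertion times. It is a margin perceptron when $n\epsilon$ exceeds a threshold $\tilde\Theta(\gamma^{-2})$, and \AR{} otherwise.
\end{theorem}
\begin{proof}[Proof sketch]
If a sweep sees every example and raises $V$ by at most $1/2$, then $\theta_\cB$ is the \emph{exact} proximal point of $h$. The outer loop needs $J=\tilde O(1/\alpha)$ such points. The total increase of $V$ in the loop is $\tilde O(\alpha^2/\gamma^2)$, so there are $\tilde O(1/\alpha+\alpha^2/\gamma^2)$ sweeps. Taking $\alpha\approx\gamma^{2/3}$ gives the third term of \eqref{eq:rate}. Taking $\alpha\approx\gamma\sqrt{n\epsilon}$ keeps all step-sizes below $1$, in which case two sweeps per call suffice. This gives the second term. Finally, the random targets ensure that a constant fraction of the nearly violated targets are actually violated, which keeps the buffer small. The full proof is in App.~\ref{app:upper}.
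\end{proof}

Apart from one inner product per sample, \AR{} only solves the quadratic program \eqref{eq:V} once per insertion and once per call. Examples with the fractional coordinates of Thm.~\ref{thm:lower} take $O(d\log n)$ bits each. Combining Thms.~\ref{thm:lower} and~\ref{thm:upper} therefore gives the following.

\begin{corollary}\label{cor:tight}
Let $\gamma,\epsilon,d$ be as in Thm.~\ref{thm:lower}, and let all coordinates be fractions with denominator at most $n$. There is $S_0=\tilde O(d\gamma^{-8/3})$ such that the optimal cost of a successful $S$-bit algorithm is $\tilde\Theta(\cT(n,\gamma,\epsilon))$ in both of the following cases: only samples are allowed and $S_0\le S\le c\gamma^4n$; all requests are allowed and $S_0\le S\le c\gamma^5\sqrt n$.
\end{corollary}
For $d=\tilde\Theta(\gamma^{-2})$, these ranges are non-empty once $n=\tilde\Omega(\gamma^{-9})$ and $n=\tilde\Omega(\gamma^{-20})$, respectively. In the second range, full gradients and reshuffling improve on sampling with replacement by at most logarithmic factors.

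\section{Conclusion}
We determined, up to logarithmic factors, how many examples a small-memory stochastic method must read to solve separable logistic regression on a large dataset. \SLS{} is optimal when one epoch suffices. At higher accuracy, momentum and a small replay buffer save a factor of up to $\gamma^{-4/3}$, and no method in our model saves polynomially more.

We did not optimize the powers of $\gamma$ in the memory bounds. We do not know whether the lower bound for reshuffling extends from $\sqrt n$ to nearly $n$ bits, or whether data-dependent lookups can reduce the cost.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\section*{Organization of the Appendix}
\begin{itemize}
\item[\ref{app:sls}] Proofs for Sec.~\ref{sec:sls}
\item[\ref{app:pointer}] Proofs for Sec.~\ref{sec:pointer}
\item[\ref{app:lower}] Proofs for Sec.~\ref{sec:lower}
\item[\ref{app:upper}] Proofs for Sec.~\ref{sec:upper}
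\end{itemize}

\section{Proofs for Sec.~\ref{sec:sls}}\label{app:sls}
\begin{proof}[Proof of Prop.~\ref{prop:sls}]
Let $\delta=2\gamma$, $\bar\delta=\sqrt{1-\delta^2}\ge\sqrt3/2$ and $\rho=\lceil4n\epsilon\rceil\le n/2$. Take $\rho$ copies of each of $a_\pm=(\delta,\pm\bar\delta,0)$, and let all other examples be $(0,0,1)$. Assn.~\ref{assn:margin} holds with $u^*=(1,0,1)/\sqrt2$. Call an iteration a \emph{visit} if it samples $a_+$ or $a_-$. Only visits change the coordinates $\theta^{(1)}$ and $\theta^{(2)}$.

A visit to $a_\sigma$ with $z=\ip{a_\sigma}{\theta}$ adds $s\,a_\sigma$ to $\theta$, where $s=\eta_t|\ell'(z)|\ge0$. By \eqref{eq:armijo} and $\ell\ge0$,
\[
s\le\frac32\,\frac{\ell(z)}{|\ell'(z)|}=\frac32(1+e^z)\ln(1+e^{-z})\le3+\frac32(-z)_+ .
\]
Let $q=\sigma\theta^{(2)}$. Since $\theta^{(1)}\ge0$, we have $z\ge\bar\delta q$. Hence the visit changes $q$ to $q'=q+x$, where $x=\bar\delta s\le3+\frac32(-q)_+$. We claim that
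\[
x\le3\,(|q|-|q'|)+12 .
\]
If $q'\le0$, then $|q|-|q'|=x$ and the claim is clear. Otherwise $|q|-|q'|=2(-q)_+-x$, and the claim is the bound on $x$. Summing over the first $v$ visits and using $\theta_0=0$ gives $\bar\delta\sum s\le12v$.

If $f(\theta)\le\epsilon$, convexity gives $\frac{2\rho}{n}\ell(\delta\theta^{(1)})\le\epsilon$. Thus $\ell(\delta\theta^{(1)})\le1/8$ and $\delta^2\sum s=\delta\theta^{(1)}\ge2$. This requires $v\ge1/(28\gamma^2)$ visits. Each iteration is independently a visit with probability $2\rho/n\le10\max\{\epsilon,1/n\}$, which proves the result.
\end{proof}

\section{Proofs for Sec.~\ref{sec:pointer}}\label{app:pointer}
This appendix proves Thm.~\ref{thm:pointer}. Distances between laws are in total variation, and information is measured in nats.

\subsection{Reduction to a fixed sequence of batches}
A \emph{batch} gives every item a \emph{pattern}, which is a finite subset of $[0,1]$. It presents the items at these times, in increasing order. We use three kinds of batch, with fresh randomness each time.
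\begin{itemize}
\item In a \emph{sampling batch}, the patterns are independent Poisson processes of rate $1/2$. It presents a $\mathrm{Poisson}(n/2)$ number of independent uniform items.
\item In a \emph{reshuffling pair} of batches, each item independently chooses one of the two batches with a fair coin, and a uniform time in it. The pair is a reshuffled pass.
\item An \emph{ordered pair} of batches is an ordered pass with distinct deterministic times, cut after the last odd layer.
\end{itemize}
In case (a), a \emph{round} consists of five sampling batches. In case (b), it consists of an ordered pair, a reshuffling pair and a sampling batch.

We feed a pair to the algorithm if it is requesting that kind of pass when the pair begins. We feed it an item of a sampling batch if it is requesting a sample. Everything else is ignored. This reproduces the law of its run. It needs one extra bit of state, and transitions that may depend on the batch number.

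Suppose that every sampling batch has at least $n/4$ presentations. Then, in any two consecutive rounds, the algorithm stops or spends at least $n/4$. So it stops within
\[
B:=10\,(\lfloor4T/n\rfloor+1)\le K/4
\]
batches. The supposition fails with probability at most $Be^{-n/16}\le0.005$ for large $C_0$. From now on, we consider an algorithm with $S+1$ bits that reads these $B$ batches.

Let $\tau_0:=1$. Let $\tau_k$ be the first batch $b\ge\tau_{k-1}$ that presents the entry $(k,\pi_{k-1})$, with $\tau_k:=B+1$ if there is none. Let $k\ge2$, condition on the table, $\pi_0$ and the patterns of the layers below $k$, and suppose that $\tau_{k-1}\le B$. The entry $(k,\pi_{k-1})$ is absent from batch $\tau_{k-1}$ with probability $e^{-1/2}$, $1/2$ or $1$, for the three kinds of batch. By Hoeffding's inequality,
\[
\Pr[\tau_K\le B]\le\Pr[\mathrm{Bin}(K-1,1/2)\le B-1]\le e^{-(K-1)/8}\le0.005 .
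\]
It remains to prove that
\begin{equation}\label{eq:goal}
\Pr[\text{the guess is correct and }\tau_K>B]\le0.54 .
\end{equation}

\subsection{Windows and planting}
Set $w=1/2$ in case (a) and $w=10^{-4}K^{-3}$ in case (b). In each batch, we give the layers disjoint \emph{windows}. In a sampling batch, all windows are empty. In a reshuffling batch, the window of layer $k$ is $[(k-1)w,kw)$. In an ordered batch, it is the smallest interval containing the times of layer $k$.

An entry's pattern is \emph{confined} if it is contained in the window of the entry's layer. In particular, an empty pattern is confined. An entry is \emph{exposed} if, in some batch, its pattern meets the window of another layer. Let $U_k\subseteq[N]$ be the unexposed entries of layer $k$. By construction,
\begin{equation}\label{eq:window}
\text{a window of layer $k$ contains only entries of layer $k$, exposed entries and dummies.}
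\end{equation}
An entry is exposed with probability $0$ in case (a), and at most $BKw\le K^2w$ in case (b). By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:exposed}
\sum_{k=1}^K\big(1-|U_k|/N\big)\le0.01 .
\end{equation}

We now condition on the random string, the patterns of the dummies, the fair coins of the reshuffling pairs, the set of exposed entries and all their patterns. We assume \eqref{eq:exposed}. Given the fair coins, being unexposed is an intersection of independent events, one for each batch. Hence the remaining patterns are independent across entries and batches, and each is confined with probability at least $w$. They are also independent of the table and $\pi_0$.

Let $P$ be the law of one such pattern, and $P^{\mathrm c}$ its law conditioned on being confined. For $q\le w$, the measure $(P-qP^{\mathrm c})/(1-q)$ is a probability law. A \emph{$q$-random} set $G\subseteq U_k$ contains each element independently with probability $q$. To \emph{plant} such a set in a batch, we draw the patterns of $U_k$ independently given $G$, from $P^{\mathrm c}$ for entries in $G$ and from $(P-qP^{\mathrm c})/(1-q)$ for the others. Averaged over $G$, the law of that batch is unchanged.

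\begin{lemma}\label{lem:plant}
Let $r\ge1$ be an integer, $p=w/r$, and let $G\subseteq U_k$ be $p$-random. For $b\le B'$, let $Y_b$ be the patterns of $U_k$ in batch $b$, and let $M_b\in\{0,1\}^s$ be a function of $(M_1,\dots,M_{b-1},Y_b)$. Consider the law of $(G,M_1,\dots,M_{B'})$ when $G$ is planted in all these batches, and when it is planted in none. These laws are within distance $B'\sqrt{s/r}$.
\end{lemma}
\begin{proof}
First let $B'=1$. Draw independent $p$-random sets $G^1,\dots,G^r$. Their union is $q$-random with $q=1-(1-p)^r\le w$, and we plant this union. Each pattern then has marginal law $P$, and has law $P^{\mathrm c}$ given that its entry belongs to $G^j$. Different entries are independent. So each $(G^j,Y_1)$ has the same law as $(G,Y_1)$ with $G$ planted. By independence of the $G^j$,
\[
r\,I(G;M_1)=\sum_{j=1}^rI(G^j;M_1)\le I(G^1,\dots,G^r;M_1)\le s\ln2 .
\]
The product of the marginals of $(G,M_1)$ is the unplanted law, so Pinsker's inequality gives the claim.

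In general, compare planting in batches $b,\dots,B'$ with planting in batches $b+1,\dots,B'$. In both experiments, $(M_1,\dots,M_{b-1})$ has the same law and is independent of $(G,Y_b)$. By the first case, the laws of $(G,M_1,\dots,M_b)$ are within $\sqrt{s/r}$. The later variables are generated from these in the same way in both experiments. Summing over $b$ completes the proof.
\end{proof}

The \emph{record} of a batch lists the algorithm's states at both ends of each non-empty window and at the end of the batch. It has at most $s$ bits, where $s=2S$ in case (a) and $s=6KS$ in case (b). We fix
\[
r=10^4K^4s,\qquad p=w/r .
\]

\subsection{The hybrid experiments}
For $k=0,\dots,K$, the experiment $H_k$ is defined as follows.
\begin{enumerate}
\item Draw a uniform initial table $X$. Independently for each $j\le k$, draw a $p$-random set $G_j\subseteq U_j$ and a uniform $\pi_{j-1}\in G_j$. If $G_j=\emptyset$, draw $\pi_{j-1}$ uniformly from $U_j$. Draw $\pi_k$ uniformly from $[N]$, and set $\pi_j=X_j(\pi_{j-1})$ for $j>k$.
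\item For $j=1,\dots,K$ in turn, draw the patterns of $U_j$. If $j\le k$, plant $G_j$ in the batches before $\tau_{j-1}$. Nothing else is planted. Define $\tau_j$ from $\tau_{j-1}$, $\pi_{j-1}$ and the patterns of layer $j$, as before.
\item Run the algorithm, always showing it the current table. For $j=1,\dots,k$ in this order, \emph{rewrite} layer $j$ just before batch $\tau_j$, or at the end if $\tau_j=B+1$.
\end{enumerate}
To define the rewrite, partition $G_j$ into at most $B+1$ \emph{classes}, according to the first batch $b\ge\tau_{j-1}$ that presents the entry (if any). Let $D$ be the class of $\pi_{j-1}$. Call an assignment $x\in[N]^D$ \emph{consistent} if, with the values $x$ on $D$, every window of layer $j$ before batch $\tau_{j-1}$ takes its recorded start state to its recorded end state. The rewrite replaces $X_j|_D$ by a uniformly random consistent $x$ with $x(\pi_{j-1})=\pi_j$. If there is no such $x$, or if $G_j=\emptyset$, it only sets $X_j(\pi_{j-1})\gets\pi_j$. Each rewrite uses its own independent coins.

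Exposed entries are never rewritten. So \eqref{eq:window} gives the following property.
\begin{quote}
$(\star)$ The rewrite of layer $j$ depends on the values and patterns of the unexposed entries of higher layers only through the records of the batches before $\tau_{j-1}$.
\end{quote}

The \emph{outcome} of an experiment is the triple (guess, $\pi_K$, $\tau_K$). The experiment $H_0$ is the real one. In $H_K$, the uniform pointer $\pi_K$ is used only by the last rewrite, which on $\{\tau_K>B\}$ does not affect the guess. Hence the event in \eqref{eq:goal} has probability at most $1/2$ in $H_K$.

\begin{lemma}\label{lem:hybrid}
The outcomes of $H_{k-1}$ and $H_k$ are within distance $(1-|U_k|/N)+B\sqrt{s/r}+\delta$, where $\delta=1/(pN)$ in case (a) and $\delta=K\sqrt{2S/(pN)}$ in case (b).
\end{lemma}
\begin{proof}
We pass from $H_{k-1}$ to $H_k$ in three steps.

\textbf{Step 1: choosing the set.} In $H_{k-1}$, the pointer $\pi_{k-1}$ is uniform on $[N]$ and independent of all other random choices. Define $H'$ by drawing $G_k$ and $\pi_{k-1}$ as in $H_k$, with no other change. By symmetry, $\pi_{k-1}$ is now uniform on $U_k$. This changes the outcome by at most $1-|U_k|/N$.

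\textbf{Step 2: planting the set.} Define $H''$ from $H'$ by planting $G_k$ in the batches before $\tau_{k-1}$. Condition on the following variables, which have the same joint law in $H'$ and $H''$ and are independent of $(G_k,\pi_{k-1})$:
\begin{itemize}
\item the initial table, the coins of the rewrites, and $(G_j,\pi_{j-1})$ for $j<k$;
\item the patterns of all layers other than $k$, which together with the above determine $\tau_{k-1}$;
\item the patterns of $U_k$ in the batches $b\ge\tau_{k-1}$.
\end{itemize}
The run does not use $\pi_{k-1}$ in the batches before $\tau_{k-1}$. By $(\star)$, the table shown in such a batch is a function of the earlier records. So the record of the batch is a function of the earlier records and the patterns of $U_k$ in that batch. By $(\star)$ again, the outcome is a function of $\pi_{k-1}$ and the records before $\tau_{k-1}$, and it is the same function in $H'$ and $H''$. Since $\pi_{k-1}$ is generated from $G_k$ alone, Lemma~\ref{lem:plant} bounds the change by $B\sqrt{s/r}$.

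\textbf{Step 3: rewriting the values.} In $H''$, we have $\pi_k=X_k(\pi_{k-1})$. In $H_k$, the pointer $\pi_k$ is fresh and layer $k$ is rewritten. There is no other difference. Condition on all random choices of $H''$ except $\pi_{k-1}$ and the initial values $X_k|_{G_k}$, and suppose that $G_k\ne\emptyset$. The classes of $G_k$ are now fixed. The pointer $\pi_{k-1}$ is uniform on $G_k$ and independent of the uniform values $X_k|_{G_k}$.

Let $\Pi$ list the states at both ends of the windows of layer $k$ before batch $\tau_{k-1}$. It has at most $2B(S+1)$ bits. It is a function of $X_k|_{G_k}$ and does not depend on $\pi_{k-1}$. For a class $D$, let $\cF_D=(\Pi,X_k|_{G_k\setminus D})$. By \eqref{eq:window}, $\cF_D$ determines the set $\cX_D$ of consistent assignments to $D$.

Suppose that we replace the initial values on $D$ by $x$. If $x\notin\cX_D$, then $\Pi$ changes. If $x\in\cX_D$, then no record before $\tau_{k-1}$ changes. This follows by induction over time: the entries of $D$ are presented only inside windows of layer $k$, these windows have the same end states, and the earlier rewrites are unchanged by $(\star)$. Consequently, $\cF_D$ determines all records before $\tau_{k-1}$, and given $\cF_D$, the assignment $X_k|_D$ is uniform on $\cX_D$. For $i\in D$, let $\nu_i$ be the law of $X_k(i)$ given $\cF_D$.

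Now condition also on $\pi_{k-1}=i\in D$ and on $\cF_D$. By the definition of the classes, no entry of $D$ is presented in the batches $\tau_{k-1}\le b<\tau_k$. Hence the state at the start of batch $\tau_k$ is determined, and so is the current table outside $D$. The outcome is therefore a function of the values on $D$ at the start of that batch, and it is the same function in $H''$ and $H_k$. The value at $i$ has law $\nu_i$ in $H''$ and is uniform in $H_k$. Given any value in the support of $\nu_i$, the other values have the same law in both experiments. So the conditional distance between the outcomes is at most the distance between $\nu_i$ and the uniform law.

The initial values are independent and uniform, so each class satisfies
\[
\sum_{i\in D}\E\,\mathrm{KL}(\nu_i\,\|\,\mathrm{unif})=\sum_{i\in D}I(X_k(i);\cF_D)\le I\big(X_k|_D;\Pi\ \big|\ X_k|_{G_k\setminus D}\big)\le2B(S+1)\ln2 .
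\]
We sum over the classes, average over $i\in G_k$, and apply the inequalities of Pinsker and Jensen. The distance is at most
\[
\sqrt{\frac{(B+1)B(S+1)\ln2}{|G_k|}}\le K\sqrt{\frac{S}{|G_k|+1}} .
\]
The last bound is trivially valid when $G_k=\emptyset$. Since $\E[1/(|G_k|+1)]\le1/(p|U_k|)$ and $|U_k|\ge N/2$, this proves case (b).

In case (a) all windows are empty, so every $\nu_i$ is exactly uniform. The only error is $\Pr[G_k=\emptyset]\le e^{-pN}\le1/(pN)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pointer}]
We sum Lemma~\ref{lem:hybrid} over $k$. The first terms contribute at most $0.01$ by \eqref{eq:exposed}. The second terms contribute $KB\sqrt{s/r}\le0.01$. The third terms contribute at most
\[
4\cdot10^4\,K^5S/N\quad\text{in case (a)},\qquad\sqrt{2\cdot10^9\,K^{12}S^2/N}\quad\text{in case (b)},
\]
which is at most $0.01$ for large $C_0$. Adding the bound $1/2$ for $H_K$, and the probability $0.01$ that \eqref{eq:exposed} fails, proves \eqref{eq:goal}.
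\end{proof}

\section{Proofs for Sec.~\ref{sec:lower}}\label{app:lower}
We use the following form of the Johnson--Lindenstrauss lemma \citep{achlioptas2003}. There is an absolute constant $C_1$ with this property. Fix $M\ge2$ vectors, $\delta\in(0,1)$ and $d'\ge C_1\delta^{-2}\ln M$. With probability at least $0.99$, a matrix with $d'$ rows and independent uniform entries $\pm1/\sqrt{d'}$ preserves the squared norms of all these vectors within a factor $1\pm\delta$.

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
We take $c$ sufficiently small in terms of $C_0$ and $C_1$. Define
\[
\Gamma=2^{-10}\gamma^{-2},\qquad K=\Big\lfloor\min\Big\{(\Gamma/2)^{1/3},\ \big(\Gamma/(30n\epsilon)\big)^{1/2}\Big\}\Big\rfloor .
\]
In both cases below, the dataset hides $m$ random signs, and the output yields a guess for each. If each guess is wrong with probability at least $0.45$, then Markov's inequality for the fraction of correct guesses gives
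\begin{equation}\label{eq:many}
\Pr[\text{at least $m/10$ guesses are wrong}]\ge1-0.55/0.9>0.38 .
\end{equation}

\textbf{Case 1: $K\ge C_0$.} Let $m=\lceil15n\epsilon/K\rceil$. Then $mK\ge15n\epsilon$ and $mK^3\le15n\epsilon K^2+K^3\le\Gamma$. Let $N$ be the largest even integer with $m(KN+1)\le n$, so that $N\ge n/(mK)-3$. Under (a), we have $n\ge\Gamma^2S/c\ge mK^6S/c$. Under (b), we have $n\ge\Gamma^5S^2/c^2\ge mK^{13}S^2/c^2$. Hence $N$ satisfies the corresponding condition of Thm.~\ref{thm:pointer}.

\emph{The dataset.} Draw $m$ independent tables $X^j$ with paths $\pi^j_0,\dots,\pi^j_K$, and let $\sigma_j=(-1)^{\pi^j_K}$. Take orthonormal vectors $e_0$, $e^j_*$ and $e^j_{k,i}$ for $j\in[m]$, $k\in[K]$, $i\in[N]$. Define also
\[
e^j_{K+1,i}:=\tfrac12\big(e_0+(-1)^ie^j_*\big).
\]
Entry $(k,i)$ of table $j$, and the starting pointer of table $j$, become the examples
\[
a^j_{k,i}=\frac12\Big(e^j_{k+1,X^j_k(i)}-e^j_{k,i}+\frac{e_0}{4K}\Big),\qquad a^j_0=\frac12\Big(e^j_{1,\pi^j_0}-\frac34e_0\Big).
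\]
All remaining examples equal $e_0/2$. Each layer is stored consecutively, with all odd layers first. Every example has norm at most $3/4$.

\emph{The margin.} Let
\[
u=e_0+\sum_{j=1}^m\Big(\sigma_je^j_*+\sum_{k=1}^Ke^j_{k,\pi^j_{k-1}}\Big),\qquad\norm u^2=1+m(K+1)\le4mK .
\]
For $k\le K+1$, the product $\ip{e^j_{k,i}}{u}$ lies in $\{0,1\}$ and equals $1$ if $i=\pi^j_{k-1}$. For $k\le K$, it equals $0$ for all other $i$. Hence $\ip{e^j_{k+1,X^j_k(i)}-e^j_{k,i}}{u}\ge0$ for every entry, and every example has inner product at least $1/(8K)$ with $u$. The unit vector $\bar u=u/\norm u$ has margin at least $1/(16\sqrt{mK^3})\ge2\gamma$.

\emph{The dimension.} Let $\Psi$ be an independent random sign matrix as above, for $\delta=\gamma/2$ and the vectors $\bar u$, $a$ and $a\pm\bar u$, where $a$ ranges over the examples. Its number of rows $d'=O(\gamma^{-2}\ln n)$ can be chosen to be a perfect square that is at most $d$. We give the algorithm the examples $\Psi a$, padded with zeros. Their coordinates are multiples of $1/(8K\sqrt{d'})$, and $8K\sqrt{d'}\le n$ because $n\ge\gamma^{-4}/c$. With probability at least $0.99$, we have $\norm{\Psi a}\le1$, $\norm{\Psi\bar u}\le3/2$ and, by polarization, $\ip{\Psi a}{\Psi\bar u}\ge3\gamma/2$ for all examples. In this event, Assn.~\ref{assn:margin} holds.

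\emph{Decoding.} Let $\theta'$ be $\Psi^\top$ applied to the first $d'$ coordinates of the output, so that example $a$ has loss $\ell(\ip{a}{\theta'})$. We guess $\sigma_j$ to be the sign of $\ip{e^j_*}{\theta'}$, with ties resolved as $+1$. Condition on $\Psi$ and on the other tables and their starting pointers. All examples other than the entries of table $j$ are then dummies. If $T\le nK/320$, Thm.~\ref{thm:pointer} shows that this guess is wrong with probability at least $0.45$.

The $K+1$ examples along path $j$ telescope:
\[
a^j_0+\sum_{k=1}^Ka^j_{k,\pi^j_{k-1}}=\tfrac14\sigma_je^j_* .
\]
If the guess is wrong, their margins have a non-positive sum. Since $\ell$ is convex and decreasing, their losses sum to at least $(K+1)\ln2$. With $m/10$ wrong guesses, $f\ge mK\ln2/(10n)>\epsilon$. By \eqref{eq:many}, with probability more than $0.37$ the dataset satisfies Assn.~\ref{assn:margin} and the output has $f>\epsilon$. This contradicts success. Hence
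\[
T>nK/320\ge c\min\big\{n\gamma^{-2/3},\ \gamma^{-1}\sqrt{n/\epsilon}\big\}.
\]

\textbf{Case 2: $K<C_0$.} This case is the standard argument about unseen examples. Since $\gamma\le c$, we have $(\Gamma/2)^{1/3}\ge C_0$, and so $n\epsilon>\Gamma/(30C_0^2)$. Let $m=\lfloor\min\{\Gamma,n\epsilon\}\rfloor$, which is positive and of order $\gamma^{-2}$. Let $\rho=\lceil15n\epsilon/m\rceil$, so that $m\rho\le16n\epsilon\le n$. For independent uniform signs $\sigma_j$ and coordinate vectors $e_0,\dots,e_m$, take $\rho$ copies of each $\sigma_je_j$ and pad with $e_0$. The margin is at least $1/\sqrt{m+1}\ge\gamma$.

If $T\le n/(10\rho)$, the algorithm cannot afford a pass, and it sees a copy of $\sigma_je_j$ with probability at most $0.1$. So the sign of $\ip{e_j}{\theta}$ differs from $\sigma_j$ with probability at least $0.45$. With $m/10$ wrong signs, $f\ge m\rho\ln2/(10n)>\epsilon$, and \eqref{eq:many} again contradicts success. Hence $T>n/(10\rho)\ge m/(160\epsilon)\ge c/(\gamma^2\epsilon)$.
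\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:reg}]
Let $E=(2n\lambda)^{-1/2}/\ln(4n)$, $\gamma=E^{-3/2}$ and $\epsilon=E/n$. For small $c'$, we have $E\ge2$, $\gamma\le c$ and $S\le c\gamma^5\sqrt n$. Since $S\ge1$, this also gives $\epsilon\le1/16$. Under Assn.~\ref{assn:margin}, the point $u=\ln(4n)u^*/\gamma$ has $f(u)\le1/(4n)\le\epsilon/4$ and $\frac\lambda2\norm u^2=\epsilon/4$. So any $1/n$-accurate minimizer of the regularized objective has $f\le\epsilon$. Thm.~\ref{thm:lower}(b) gives $T\ge c\,\cT(n,\gamma,\epsilon)=c\,nE$, in dimension $O(E^3\ln n)$.
\end{proof}

\section{Proofs for Sec.~\ref{sec:upper}}\label{app:upper}
Let
\[
R:=\frac{\zeta+\log_2(100n)}{\gamma}>7,\qquad u:=Ru^*,\qquad\mu:=\max\{n\epsilon,1/2\}.
\]
With probability at least $0.99$, all $\xi_i\le\zeta+\log_2(100n)$, and then $h(u)=0$. The loss $\ell$ is decreasing and $1$-Lipschitz, $\ell(\zeta-1)\le\epsilon/2$, and $t-1\le t^2/4$ for all $t$. Therefore,
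\begin{equation}\label{eq:surrogate}
\ell(z)\le\frac\epsilon2+\frac14(\zeta-z)^2\,\mathbf 1\{\zeta-z>1\}.
\end{equation}
This gives $f\le\epsilon/2+h/(2n)$. Moreover, if $h(\theta)\le1/2$, the indicator vanishes for every example. Hence $h(\theta)\le\mu$ implies $f(\theta)\le\epsilon$.

Call a sweep \emph{complete} if it samples every example. The \emph{gap} of a buffer $\cB$ is $V([n])-V(\cB)$.

\begin{lemma}\label{lem:call}
Consider a call $\textsc{Prox}(\phi,\eta)$ that starts with gap $\Delta$.
\begin{enumerate}
\item[(i)] It makes at most $1+2\Delta$ sweeps.
\item[(ii)] If its last sweep is complete, it returns $\theta_{[n]}$, and $\cB$ contains every $i$ with $h_i(\theta_{[n]})>0$.
\item[(iii)] Given the past, one sample increases $V(\cB)$ in expectation by at least
\[
\frac{\eta}{(1+\eta)n}\sum_{i\notin\cB}h_i(\theta_\cB)\ \ge\ \frac{V([n])-V(\cB)}{(1+\eta)n}.
\]
\end{enumerate}
\end{lemma}
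\begin{proof}
The function $V$ is monotone, and every sweep except the last raises it by more than $1/2$. This proves (i). By strong convexity, for all $\cB$ and $\theta$,
\begin{equation}\label{eq:sc}
\eta h_\cB(\theta)+\tfrac12\norm{\theta-\phi}^2\ge V(\cB)+\tfrac12\norm{\theta-\theta_\cB}^2 .
\end{equation}
For (ii), let $\cB$ be the final buffer and $i\notin\cB$. In the last sweep, $i$ was rejected at some buffer $\cB'\subseteq\cB$, so $\ip{a_i}{\theta_{\cB'}}>\xi_i+1$. By \eqref{eq:sc}, $\frac12\norm{\theta_\cB-\theta_{\cB'}}^2\le V(\cB)-V(\cB')\le\frac12$. Hence $h_i(\theta_\cB)=0$. Since all omitted terms are non-negative and vanish at $\theta_\cB$, we get $\theta_\cB=\theta_{[n]}$.

For (iii), a sampled $i\notin\cB$ with $t:=\xi_i-\ip{a_i}{\theta_\cB}>0$ is inserted. By \eqref{eq:sc}, this raises $V$ by at least
\[
\min_{x\ge0}\Big\{\frac\eta2(t-x)_+^2+\frac{x^2}2\Big\}=\frac{\eta}{1+\eta}\,h_i(\theta_\cB).
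\]
Finally, evaluating the full objective at $\theta_\cB$ gives $V([n])\le V(\cB)+\eta\sum_{i\notin\cB}h_i(\theta_\cB)$.
\end{proof}

We next consider the outer loop with exact proximal points. Set $\phi_0=0$ and $\eta_0=1$, and write $V_k$ for the function \eqref{eq:V} in call $k$. Let
\[
\cA_k=\{i:h_i(\theta_k)>0\},\qquad\cA_{-1}=\emptyset,\qquad\Delta_k:=V_k([n])-V_k(\cA_{k-1}).
\]
As long as all sweeps are complete, Lemma~\ref{lem:call}(ii) shows that the algorithm follows this exact sequence, and that call $k$ starts with gap at most $\Delta_k$.

\begin{lemma}\label{lem:outer}
If $h(u)=0$, the exact sequence satisfies, for $0\le k\le J$,
\[
h(\theta_k)\le(1-\alpha)^k\frac{R^2}2,\qquad\norm{\phi_k-u}\le R,\qquad V_k([n])\le\min\Big\{\frac12,\eta_k\Big\}R^2 .
\]
Moreover, $\sum_{k=1}^J\Delta_k\le\alpha^2R^2(6+4\alpha J)$.
\end{lemma}
\begin{proof}
Let $\beta=1-\alpha$, $p_k=\theta_k-\theta_{k-1}$, $v_k=\theta_{k-1}+p_k/\alpha$ and $g_k=\phi_k-\theta_k=\eta_k\nabla h(\theta_k)$. Then $p_0=0$ and $v_0=\theta_0$, and for $k\ge1$,
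\[
\theta_k=\beta\theta_{k-1}+\alpha v_k,\qquad\phi_k=\beta\theta_{k-1}+\alpha v_{k-1},\qquad g_k=\alpha(v_{k-1}-v_k).
\]
By convexity and $h(u)=0$, we have $h(\theta_k)\le\beta h(\theta_{k-1})+\alpha\ip{\nabla h(\theta_k)}{v_k-u}$. Multiply by $\beta^{-k}$ and use $\alpha\beta^{-k}\nabla h(\theta_k)=v_{k-1}-v_k$. For $\Phi_k:=\beta^{-k}h(\theta_k)+\frac12\norm{v_k-u}^2$, this gives
\[
\Phi_k+\frac{\norm{g_k}^2}{2\alpha^2}\le\Phi_{k-1}.
\]
Applying \eqref{eq:sc} in call $0$ with $\theta=u$ gives $\Phi_0\le R^2/2$. This proves the bound on $h(\theta_k)$, and also
\[
\sum_{k\ge1}\norm{g_k}^2\le\alpha^2R^2,\qquad\norm{v_k-u}\le R .
\]
For $k\ge1$, the points $\theta_k$ and $\phi_k$ are convex combinations of $v_0,\dots,v_k$. So they lie within distance $R$ of $u$, as do $\theta_0$ and $\phi_0$. In particular, $\norm{p_k}=\alpha\norm{v_k-\theta_{k-1}}\le2\alpha R$ and $V_k([n])\le\frac12\norm{u-\phi_k}^2\le R^2/2$. For $k\ge1$, we have $\eta_k\ge\alpha^2$, and hence also $V_k([n])=\eta_kh(\theta_k)+\frac12\norm{g_k}^2\le\eta_kR^2$.

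It remains to bound the gaps. Let $k\ge2$. The convex function $h_{\cA_{k-1}}$ has the same value and gradient as $h$ at $\theta_{k-1}$, so it lies above the tangent plane of $h$ there. We minimize \eqref{eq:V} with this tangent plane, using $\eta_k\nabla h(\theta_{k-1})=g_{k-1}/\beta$ and $\phi_k-\theta_{k-1}=\beta p_{k-1}$, to get
\[
V_k(\cA_{k-1})\ge\eta_kh(\theta_{k-1})+\ip{g_{k-1}}{p_{k-1}}-\frac{\norm{g_{k-1}}^2}{2\beta^2}.
\]
Since $\eta_k\ge\eta_{k-1}$ and $\beta\ge1/2$,
\[
\Delta_k\le\eta_kh(\theta_k)-\eta_{k-1}h(\theta_{k-1})+\tfrac12\norm{g_k}^2+2\norm{g_{k-1}}^2-\ip{g_{k-1}}{p_{k-1}} .
\]
For $k=1$, we use $\Delta_1\le\eta_1h(\theta_1)+\frac12\norm{g_1}^2$. The identity $p_k+g_k=\beta p_{k-1}$ gives
\[
-2\sum_{k=1}^{J-1}\ip{g_k}{p_k}=\sum_{k=1}^{J-1}\big(\norm{g_k}^2+\norm{p_k}^2-\beta^2\norm{p_{k-1}}^2\big)\le\alpha^2R^2(1+4+8\alpha J),
\]
where we used $1-\beta^2\le2\alpha$. Summing over $k$, the terms in $h$ telescope to $\eta_Jh(\theta_J)\le\alpha^2R^2/2$. The total is at most $\alpha^2R^2(\frac12+\frac52+\frac52+4\alpha J)$.
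\end{proof}

The next lemma controls how many examples can pass the insertion test. Its proof uses the perceptron cover of \citet{zhang2002}.

\begin{lemma}\label{lem:near}
Let $\Lambda=4R^2\ln(2n+1)+\ln200$. With probability at least $0.99$ over the targets, every $\theta$ with $\norm\theta\le2R$ satisfies
\[
\#\{i:\ip{a_i}{\theta}\le\xi_i+1\}\le128\,h(\theta)+65\Lambda .
\]
\end{lemma}
\begin{proof}
Given $\theta$, start from $\theta'=0$. While some $i$ has $|\ip{a_i}{\theta-\theta'}|>1$, add $\pm a_i$ to $\theta'$, with the sign of this inner product. Each step lowers $\norm{\theta-\theta'}^2$ by more than $1$. So we end with a signed sum $\theta'$ of at most $4R^2$ examples such that $|\ip{a_i}{\theta-\theta'}|\le1$ for all $i$. There are at most $(2n+1)^{4R^2}$ such sums, and they do not depend on the targets.

Fix one of them, and let
\[
Y=\#\{i:\xi_i\ge\ip{a_i}{\theta'}-2\},\qquad Z=\#\{i:\xi_i\ge\ip{a_i}{\theta'}+2\}.
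\]
Since $\Pr[\xi_i\ge t+4]\ge\Pr[\xi_i\ge t]/16$ for every real $t$, we have $\E Y\le16\,\E Z$. Both counts are sums of independent indicators, so $\E e^Y\le e^{2\E Y}$ and $\E e^{-Z}\le e^{-\E Z/2}$. Except with probability $2e^{-\Lambda}$, we therefore have $Y\le2\E Y+\Lambda$ and $Z\ge\E Z/2-\Lambda$. These imply $Y\le64Z+65\Lambda$. By a union bound, this holds for all $\theta'$ with probability at least $0.99$. Finally, the count in the lemma is at most $Y$, and every $i$ counted by $Z$ has $h_i(\theta)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
\textbf{Case 1: $n\epsilon>R^2/8$.} Start from $\theta=0$. On sampling $i$, let $t=\zeta-\ip{a_i}{\theta}$, and add $t\,a_i$ to $\theta$ if $t>1$. Since $\ip{a_i}{u}\ge\zeta$, such an update lowers $\norm{\theta-u}^2$ by at least $t^2$. So the values $t^2$ of the updates sum to at most $R^2$. In particular, there are at most $R^2$ updates, and the list of their examples determines $\theta$.

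Return a uniformly random one of the first $T=\lceil2R^2/\epsilon\rceil$ iterates. By \eqref{eq:surrogate}, it has $\E(f-\epsilon/2)_+\le R^2/(4T)\le\epsilon/8$. By Markov's inequality, $f\le\epsilon$ with probability at least $3/4$. In this case $R^2/\epsilon\le\min\{8n,R\sqrt{8n/\epsilon}\}$, and hence $T=\tilde O(\cT)$.

\textbf{Case 2: $n\epsilon\le R^2/8$.} Run \AR{} with
\[
\alpha=\max\Big\{R^{-2/3},\frac{\sqrt\mu}R\Big\}\le\frac12,\qquad Q=\Big\lceil\frac{40\ln R}\alpha\Big\rceil,\qquad L=\big\lceil2n\ln(100\,nQR^2)\big\rceil,
\]
and with the smallest $J$ such that $(1-\alpha)^JR^2/2\le\mu$. Then $J\le3\alpha^{-1}\ln R$ and $(1-\alpha)^{-J}\le R^2/\mu$. We abort after $Q$ sweeps. The cost is at most
\[
QL=\tilde O\big(\min\{nR^{2/3},\ R\sqrt{n/\epsilon}\}\big),
\]
which is $\tilde O(\cT)$ because $R\sqrt{n/\epsilon}\le R^2/\epsilon$ in this case. Fix targets for which $h(u)=0$ and the conclusion of Lemma~\ref{lem:near} hold. This excludes probability at most $0.02$. For the analysis, we also stop the run at the end of the first incomplete sweep. This happens with probability at most $Qne^{-L/n}\le0.01$.

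\emph{The number of sweeps.} Consider a call with $\eta_k\le1$. Its initial gap is at most $R^2/2$. By Lemma~\ref{lem:call}(iii), the expected gap after one sweep is at most $\frac{R^2}2e^{-L/(2n)}\le1/(200Q)$. If the gap is at most $1/2$, the call makes at most one more sweep. So, except with probability $0.01$, every call with $\eta_k\le1$ makes at most two sweeps.

If $\alpha=\sqrt\mu/R$, then all $\eta_k\le1$, and there are at most $2(J+1)\le Q$ sweeps. Otherwise $\alpha^2R^2=1/\alpha$. By Lemmas~\ref{lem:call}(i) and~\ref{lem:outer}, the number of sweeps is then at most
\[
2+J+2\alpha^2R^2(6+4\alpha J)=2+9J+12/\alpha\le Q .
\]
In both cases the algorithm finishes with $h(\theta_J)\le\mu$, and so $f(\theta_J)\le\epsilon$.

\emph{The size of the buffer.} In call $k$, applying \eqref{eq:sc} with $\theta=u$ gives $\norm{\theta_\cB-u}\le\norm{\phi_k-u}\le R$, and so $\norm{\theta_\cB}\le2R$. Also, $h_\cB(\theta_\cB)\le V_k([n])/\eta_k\le R^2$ by Lemma~\ref{lem:outer}. By Lemma~\ref{lem:near}, the next sample is inserted with conditional probability at most
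\[
\frac{128R^2+65\Lambda}{n}+\frac{128}n\sum_{i\notin\cB}h_i(\theta_\cB).
\]
By Lemma~\ref{lem:call}(iii), the second term is at most $128(1+1/\eta_k)$ times the expected increase of $V_k$ caused by this sample. The total increase in call $k$ is at most $\Delta_k$. Since $\Delta_0\le R^2/2$ and $1+1/\eta_k\le2/\alpha^2$ for $k\ge1$, the final buffer satisfies
\[
\E|\cB|\le\frac{QL}n\,(128R^2+65\Lambda)+128R^2(13+8\alpha J)=\tilde O(R^{8/3}).
\]
We abort if $|\cB|$ exceeds $100$ times this bound, which has probability at most $0.01$. The total failure probability is at most $0.05$. Finally, all iterates and stopping decisions can be recomputed from the random string, the clock, and the stored examples with their indices and insertion times.
\end{proof}

\end{document}
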